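# Combining Gradient-Based Controllers for Convex STL Tasks: A Feedback Form of the Gaussian Correlation Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when controllers designed for separate signal temporal logic tasks can be added without losing their guarantees. We consider linear time-varying systems with white exploration noise in an unconstrained input, and convex tasks imposed at finitely many instants. For a single integrator and tasks that each concern one instant, we add the minimum-energy controllers of the tasks, evaluating each at a state shifted by the effort expected from the others. The sum satisfies all tasks almost surely whenever a finite-energy controller can. If the tasks are symmetric about the nominal trajectory, its expected energy is at most the sum of the individual minimum energies. This implies the Gaussian correlation inequality, which the proof does not use. A second rule, in which the tasks also share a covariance matrix, covers all linear time-varying systems, including unicycles with preplanned steering, and tasks spanning several instants. It has the same guarantees, with the individual energies taken at twice the noise variance. In contrast, weighted averages of the minimum-energy controllers can require exponentially more energy, already for two tasks in the plane.

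## I. INTRODUCTION

Signal temporal logic (STL) describes tasks through predicates on the state and the times at which they must hold [2]. A simple task can often be enforced by following the gradient of its robustness measure [3]. Varnai and Dimarogonas [1] develop such *elementary controllers* for unicycle-like systems, with the aim of guiding exploration in path integral learning [4]. They handle a conjunction of tasks by a weighted average of the elementary inputs. The guarantees are lost in this step, and they observe that controllers which are sound separately may work against each other. How to combine them effectively is left open.

The same difficulty appears elsewhere. Barrier functions can be merged by a smooth minimum [5], [6], but the result is a valid barrier only under an additional compatibility condition. Optimal path integral controllers compose exactly under disjunction [7]. The known rules for conjunction have an error that depends on how much the policies disagree [8], or they learn a joint correction term [9].

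There is nevertheless a reason to expect convex tasks to combine well. The least expected energy needed to enforce a task against input noise is minus the logarithm of the probability that the noise satisfies it unaided. For linear systems, Royen's Gaussian correlation inequality [10] therefore says that a conjunction of symmetric convex tasks costs no more than the sum of its parts. Milman gave another proof [11], Nakamura and Tsuji extended the inequality to centered convex sets [12], and related inequalities follow from convex-order minorants [13]. These results bound the cost of the optimal controller for the conjunction, which is defined by an integral over the intersection of all the tasks. They do not provide a feedback law made of elementary ones.

We construct such laws. Throughout, the dynamics are linear, the noise enters with the unconstrained input, and the tasks are convex and imposed at finitely many instants. There are three contributions.

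1. For a single integrator and single-instant tasks, a sum of shifted elementary controllers satisfies the conjunction almost surely whenever finite energy suffices. For symmetric tasks its energy is at most the sum of the elementary energies (Theorem 1). This also gives a short proof of Royen's inequality.
2. For general linear time-varying systems and tasks spanning several instants, a second rule achieves the same, with the elementary energies evaluated at twice the noise variance (Theorem 2). The factor two does not depend on the system, its dimension, or the number of tasks or instants.
3. No choice of bounded nonnegative weights can replace the shifts (Theorem 3).

Several ingredients are known. Our centered cost is the Legendre transform that physicists call the effective action, and its evolution equation is Wetterich's [14]. The trace inequality in Theorem 1 is a case of Rotfel'd's [15]. The shifts resemble Dykstra's corrections [16], and agreement on a common Gaussian resembles expectation propagation [17] and covariance steering [18]. Lemma 6 adapts an argument of Cordero-Erausquin, Fradelizi and Maurey [19]. We are not aware of an earlier combination rule with the guarantees above.

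Section II describes the tasks and systems. Section III develops the framework and treats the single integrator, and Section IV extends it to underactuated dynamics. Section V examines weighted averages, and Section VI concludes.

## II. PRELIMINARIES

### A. Signal temporal logic (STL)

As in [1], [3], each of $M$ tasks is expressed as a robustness specification
$$\rho_i(x(t))\ge\gamma_i(t)\qquad\text{for all }t\in\mathcal T_i .$$
Here $\rho_i:\mathbb R^n\to\mathbb R$ is the robustness of a non-temporal formula, and the curve $\gamma_i$ encodes the temporal operators. We take $\rho_i$ to be concave and $\mathcal T_i$ to be a subset of the sampling instants $0<t_1<\dots<t_N=T$.

Write $X=(x(t_1),\dots,x(t_N))\in\mathbb R^d$, where $d=nN$. Task $i$ then reads $X\in K_i$ for a closed convex set $K_i$. The conjunction reads $X\in K_*:=\bigcap_iK_i$.

### B. System description

Consider
$$dx=(A(t)x+b(t))\,dt+g(t)(u\,dt+dB),\qquad x(0)=x_0, \tag{1}$$
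where $A,b,g$ are bounded and piecewise continuous, and $B$ is a standard Brownian motion. Any nominal input is included in $b$. The *energy* of a nonanticipating input is
$$J(u)=\tfrac12\,\mathbb E\int_0^T|u|^2\,dt .$$

Let $z(t)$ be the value that $X$ would take if both $u$ and the noise vanished after time $t$. This prediction is computed from the current state and the past samples. By variation of constants, there is a bounded deterministic matrix $L(t)$ with
$$dz=L(t)(u\,dt+dB),\qquad z(T)=X .$$
The covariance due to the remaining noise is
$$C(t)=\int_t^TL(s)L(s)^{\mathsf T}ds .$$
Set $z_0=z(0)$ and $C_0=C(0)$. A task is *symmetric* if $K_i$ is symmetric about $z_0$. Tubes around the nominal trajectory are the main example.

**Assumption 1 (Feasibility).** For $u=0$, the event $X\in K_*$ has positive probability.

This probability may be arbitrarily small. By Lemma 1 below, the assumption is necessary for any finite-energy controller to succeed almost surely.

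The range of $C(t)$ shrinks with $t$, and its rank is right-continuous. Hence $[0,T]$ consists of finitely many *stages* $[s_j,s_{j+1})$, on which the range is a fixed nonzero subspace $\mathcal R_j$, followed by a closed interval on which $C=0$. On that last interval $z$ is constant, and we set $u=0$.

During a stage, the columns of $L(t)$ lie in $\mathcal R_j$ for almost every $t$. Thus $z$ stays in the *slice* $z(s_j)+\mathcal R_j$. A slice is *feasible* if its intersection with $K_*$ has nonempty interior in the slice. Assumption 1 makes the first slice feasible. **All derivatives and inverses below are taken within the current slice**, which we identify with $\mathbb R^r$. There, $C(t)\succ0$.

For a closed convex set $K$ and $\Sigma\succeq0$, define
$$V_K(\Sigma,z)=-\log\mathcal N(z,\Sigma)(K),$$
and abbreviate $V_i=V_{K_i}$. We use three known results.

**Lemma 1 (Föllmer [20]; see [21]).** The law of $B+\int u\,dt$ has relative entropy at most $J(u)$ with respect to Wiener measure. Consequently, an input that achieves $X\in K$ almost surely has $J(u)\ge V_K(C_0,z_0)$. If this bound is finite, it is attained by
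$$u=-L(t)^{\mathsf T}\nabla V_K(C(t),z). \tag{2}$$

**Lemma 2 (Prékopa [22]).** The function $V_K(\Sigma,\cdot)$ is convex.

**Lemma 3 ([23], [19]).** Let $\mu=e^{-U}dw$ be a probability measure on $\mathbb R^r$, with $U$ smooth and $\nabla^2U\succeq I$. Put $\mathcal Lh=\Delta h-\nabla U^{\mathsf T}\nabla h$. For smooth compactly supported $h$,
$$\operatorname{Var}_\mu h\le\mathbb E_\mu|\nabla h|^2,\qquad \mathbb E_\mu(\mathcal Lh)^2\ge\mathbb E_\mu\|\nabla^2h\|_F^2+\mathbb E_\mu|\nabla h|^2 .$$
The functions $\mathcal Lh$ are dense in the mean-zero subspace of $L^2(\mu)$.

Our *elementary controller* for task $i$ is (2) with $K=K_i$. Its energy is $E_i=V_i(C_0,z_0)$. If the noise $B$ is replaced by $\sqrt\lambda B$, rescaling shows that the minimum energy for this task becomes
$$E_i(\lambda)=\lambda V_i(\lambda C_0,z_0).$$
The minimum energy for the conjunction is $E_*=V_{K_*}(C_0,z_0)$.

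## III. GRADIENT-BASED COMBINATION FRAMEWORK

An elementary controller spends energy both on moving the mean trajectory and on containing the fluctuations around it. The first expense should be shared between the tasks. The following definition isolates the second.

**Definition 1 (Centered cost).** For $\Sigma\succeq0$, let
$$\Psi_K(\Sigma,y)=\sup_p\Big\{V_K(\Sigma,y+\Sigma p)-\tfrac12p^{\mathsf T}\Sigma p\Big\}, \tag{3}$$
and abbreviate $\Psi_i=\Psi_{K_i}$.

We write $|a|^2_{\Sigma^{-1}}=a^{\mathsf T}\Sigma^{-1}a$. The derivative $\partial_\Sigma f$ is the symmetric matrix with $df=\operatorname{tr}(\partial_\Sigma f\,d\Sigma)$. For $\Sigma\succ0$ and $H\succeq0$, put
$$\Pi_\Sigma(H)=H(I+\Sigma H)^{-1}=\Sigma^{-1}-\Sigma^{-1}(\Sigma^{-1}+H)^{-1}\Sigma^{-1}.$$
This matrix is positive semidefinite and increasing in $H$, because
$$a^{\mathsf T}\Pi_\Sigma(H)a=\min_w\big\{w^{\mathsf T}Hw+|w-a|^2_{\Sigma^{-1}}\big\}. \tag{4}$$

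**Lemma 4.**

(i) The function $\Psi_K$ is nonnegative and lower semicontinuous, and it does not increase when $K$ is enlarged. For $y\notin K$ we have $\Psi_K(0,y)=\infty$. If $K$ is symmetric about $y$, then $\Psi_K(\Sigma,y)=V_K(\Sigma,y)$.

(ii) For $\Sigma\succ0$, the value $\Psi_K(\Sigma,y)$ is finite exactly when $y\in\operatorname{int}K$. There, $\Psi_K$ is smooth, and the maximizer in (3) is the unique solution of
$$p=\nabla V_K(\Sigma,y+\Sigma p). \tag{5}$$
The law $\mathcal N(y+\Sigma p,\Sigma)$ conditioned on $K$ has mean $y$, and
$$\nabla\Psi_K=p,\qquad H:=\nabla^2\Psi_K\succeq0,\qquad 2\,\partial_\Sigma\Psi_K=\Pi_\Sigma(H). \tag{6}$$

*Proof.* Since $K$ is closed, $V_K$ is lower semicontinuous by the portmanteau theorem, and so is the supremum (3). Taking $p=0$ gives $\Psi_K\ge V_K\ge0$. With $\xi\sim\mathcal N(0,\Sigma)$, the expression in braces in (3) equals
$$-\log\mathbb E\big[e^{p^{\mathsf T}\xi}\,\mathbf 1_K(y+\xi)\big]. \tag{7}$$
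This shows monotonicity in $K$. If $K$ is symmetric about $y$, the exponential can be replaced by $\cosh(p^{\mathsf T}\xi)\ge1$, so $p=0$ is optimal. This proves (i).

Let $\Sigma\succ0$. If $y\notin\operatorname{int}K$, some $p\ne0$ satisfies $p^{\mathsf T}\xi\le0$ on $K-y$, and (7) tends to $+\infty$ along its positive multiples.

If $y\in\operatorname{int}K$, then (7) tends to $-\infty$ as $|p|\to\infty$. Put $\zeta=y+\Sigma p$, and let $m$ and $\Gamma\succ0$ be the mean and covariance of $\mathcal N(\zeta,\Sigma)$ conditioned on $K$. The gradient of (7) in $p$ is $y-m$, and its Hessian is $-\Gamma$. There is therefore a unique critical point. It is the maximizer, it satisfies $m=y$ and (5), and it is smooth in $(\Sigma,y)$ by the implicit function theorem.

Differentiating the Gaussian density gives
$$\nabla^2V_K=\Sigma^{-1}-\Sigma^{-1}\Gamma\Sigma^{-1},\qquad 2\,\partial_\Sigma V_K=\nabla^2V_K-\nabla V_K\nabla V_K^{\mathsf T}$$
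at $\zeta$. Lemma 2 thus yields $\Gamma\preceq\Sigma$. Now write
$$\Psi_K(\Sigma,y)=\max_\zeta\Big\{V_K(\Sigma,\zeta)-\tfrac12|\zeta-y|^2_{\Sigma^{-1}}\Big\}.$$
The envelope theorem gives $\nabla\Psi_K=p$ and
$$2\,\partial_\Sigma\Psi_K=2\,\partial_\Sigma V_K+pp^{\mathsf T}=\nabla^2V_K(\Sigma,\zeta).$$
Finally, differentiating (5) in $y$ gives $H=\Gamma^{-1}-\Sigma^{-1}\succeq0$. Hence $\nabla^2V_K(\Sigma,\zeta)=\Pi_\Sigma(H)$. ∎

The equation for $V_K$ has a term quadratic in the gradient, which produces cross terms when controllers are added. Equation (6) has no such term. This is why we add the centered costs.

### A. General control law design

Both of our controllers descend the gradient of a potential $W(C,z)$. The next lemma lists what is required of it.

**Lemma 5.** Let Assumption 1 hold, and let $W:\{C\succeq0\}\times\mathbb R^d\to[0,\infty]$ have the following properties.

(a) $W$ is lower semicontinuous, and $W(0,z)=\infty$ for $z\notin K_*$.

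(b) In each stage, for $C$ with range $\mathcal R_j$, the function $W$ is infinite on infeasible slices. On each feasible slice it is finite and smooth in $(C,z)$.

(c) On feasible slices, for almost every $t$ and with $C=C(t)$,
$$\operatorname{tr}\Big[L^{\mathsf T}\big(2\,\partial_CW+\nabla W\nabla W^{\mathsf T}-\nabla^2W\big)L\Big]\ge0. \tag{8}$$

Then the feedback $u=-L^{\mathsf T}\nabla W(C(t),z)$ gives a unique strong solution on $[0,T]$. It achieves $X\in K_*$ almost surely, and $J(u)\le W(C_0,z_0)<\infty$.

*Proof.* Write $W_t=W(C(t),z(t))$. Consider a stage that starts on a feasible slice, and let $\mathbb E_j$ denote expectation conditional on the past at time $s_j$. The feedback is locally Lipschitz in $z$ on the slice, uniformly on compact subintervals of the stage. A unique solution thus exists up to a possible explosion. Since $\dot C=-LL^{\mathsf T}$, Itô's formula and (8) give
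$$dW_t\le-\tfrac12|u|^2dt-u^{\mathsf T}dB .$$
For large $k$, let $\sigma_k$ be the smaller of $s_{j+1}-1/k$ and the first time at which $|z-z(s_j)|=k$. Then
$$\mathbb E_j\Big[W_{\sigma_k}+\tfrac12\int_{s_j}^{\sigma_k}|u|^2dt\Big]\le W_{s_j}.$$
As $W\ge0$, the integral of $|u|^2$ up to $\lim_k\sigma_k$ is almost surely finite. Hence $z$ does not explode, and it has a limit at $s_{j+1}$. Lower semicontinuity and Fatou's lemma yield
$$\mathbb E_j\Big[W_{s_{j+1}}+\tfrac12\int_{s_j}^{s_{j+1}}|u|^2dt\Big]\le W_{s_j}.$$
In particular, the next slice, if there is one, is almost surely feasible. Induction over the stages gives
$$\mathbb E\,W(0,X)+J(u)\le W(C_0,z_0).$$
By (a), $X\in K_*$ almost surely. ∎

Let $D(y,S\,\|\,z,C)$ be the relative entropy of $\mathcal N(y,S)$ with respect to $\mathcal N(z,C)$. It is jointly lower semicontinuous, and it is finite exactly when the two laws have the same support. On that support, of dimension $r$,
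$$D=\tfrac12\Big(|y-z|^2_{C^{-1}}+\operatorname{tr}(C^{-1}S)-r-\log\det(C^{-1}S)\Big). \tag{9}$$
Our first potential pays once for a common mean trajectory $y$ and adds the centered costs:
$$W_1(C,z)=\inf_y\Big\{D(y,C\,\|\,z,C)+\sum_i\Psi_i(C,y)\Big\}. \tag{10}$$

### B. The single integrator

Let $dx=u\,dt+dB$ with $x(0)=0$, so that $x$ is the deviation from the nominal trajectory. Suppose that task $i$ concerns a single instant $T_i$. The instants of different tasks may coincide or differ.

With $\tau_i=T_i-t>0$ and a standard Gaussian vector $\xi$, the elementary controller is
$$u_i(t,x)=\nabla_x\log\mathbb P\big(\rho_i(x+\sqrt{\tau_i}\,\xi)\ge\gamma_i(T_i)\big).$$
For an affine predicate this is a positive gain times $\nabla\rho_i$, the form used in [1]. We combine the tasks with $T_i>t$ by the rule
$$v_i=u_i\Big(t,\;x+\sum_{j\ne i}\min(\tau_i,\tau_j)\,v_j\Big),\qquad u=\sum_iv_i . \tag{11}$$
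Each controller thus acts as if the others will maintain their present inputs until their deadlines. The rule needs nothing beyond evaluations of the $u_i$.

**Theorem 1.** Consider the single integrator with convex single-instant tasks, and let Assumption 1 hold. Equations (11) have a unique solution for every $t<T$ and every $x$. The resulting feedback gives a unique strong solution, satisfies all tasks almost surely, and has $J(u)\le W_1(C_0,z_0)<\infty$. If the tasks are symmetric, then
$$J(u)\le\sum_{i=1}^ME_i . \tag{12}$$

*Proof.* We check the hypotheses of Lemma 5 for $W_1$ and then identify its feedback with (11).

*Regularity.* By (9), a bound $D\le c$ implies $|y-z|^2\le2c\|C\|$ and $S\preceq c'C$, where $c'$ depends only on $c$. Along a convergent sequence $(C_k,z_k)$ on which $W_1$ is bounded, near-minimizers therefore have a convergent subsequence. Lower semicontinuity of $D$ and the $\Psi_i$ then gives that of $W_1$. Also $W_1(0,z)=\sum_i\Psi_i(0,z)$, so (a) holds.

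On a slice, Lemma 4 shows that the objective in (10) is finite exactly on the interior of $K_*$ in that slice. There it is smooth and strongly convex. On a feasible slice it therefore has a unique minimizer $y$, which is smooth in $(C,z)$. This proves (b).

Put $p_i=\nabla\Psi_i(C,y)$ and $H_i=\nabla^2\Psi_i(C,y)$. Differentiating (10) and using (6), we obtain
$$\nabla W_1=C^{-1}(z-y)=\sum_ip_i,\qquad \nabla^2W_1=\Pi_C\Big(\sum_iH_i\Big), \tag{13}$$
$$2\,\partial_CW_1+\nabla W_1\nabla W_1^{\mathsf T}=\sum_i\Pi_C(H_i).$$
Condition (c) thus becomes
$$\operatorname{tr}\Big[L^{\mathsf T}\Pi_C\Big(\sum_iH_i\Big)L\Big]\le\sum_i\operatorname{tr}\big[L^{\mathsf T}\Pi_C(H_i)L\big]. \tag{14}$$

*The trace inequality.* For $R\succeq0$, write $\pi_\tau(R)=R(I+\tau R)^{-1}$. Then $\pi_s\circ\pi_\tau=\pi_{s+\tau}$. For $R,R'\succeq0$, the matrix $(I+\tau R+\tau R')^{-1}$ is below both $(I+\tau R)^{-1}$ and $(I+\tau R')^{-1}$. Hence
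$$\operatorname{tr}\pi_\tau(R+R')\le\operatorname{tr}\pi_\tau(R)+\operatorname{tr}\pi_\tau(R'). \tag{15}$$

Let $t_k$ be the first sampling instant after $t$. The slice consists of the blocks $k,\dots,N$. On it, $La=(a,\dots,a)$, and the $(j,l)$ block of $C$ is $(\min(t_j,t_l)-t)I$. Independence of Brownian increments gives
$$|w-La|^2_{C^{-1}}=\sum_{j=k}^N\frac{|w_j-w_{j-1}|^2}{\delta_j},$$
where $w_{k-1}=a$, $\delta_k=t_k-t$, and $\delta_j=t_j-t_{j-1}$ for $j>k$.

Tasks with $T_i\le t$ hold on the whole of a feasible slice and contribute nothing. For any other task, (3) shows that $\Psi_i(C,y)$ depends only on the block of $y$ at time $T_i$. Thus $H_i$ vanishes outside one diagonal block $\hat H_i$. Put $R_j=\sum_{i:T_i=t_j}\hat H_i$. Minimizing in (4) over $w_N,\dots,w_k$ in turn gives
$$L^{\mathsf T}\Pi_C\Big(\sum_iH_i\Big)L=\pi_{\delta_k}\Big(R_k+\pi_{\delta_{k+1}}\big(R_{k+1}+\dots+\pi_{\delta_N}(R_N)\big)\Big).$$
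Apply (15) and the composition rule repeatedly, starting from the outside. The trace of this matrix is at most
$$\sum_j\operatorname{tr}\pi_{t_j-t}(R_j)\le\sum_i\operatorname{tr}\pi_{\tau_i}(\hat H_i).$$
The same minimization for a single task gives $L^{\mathsf T}\Pi_C(H_i)L=\pi_{\tau_i}(\hat H_i)$. This proves (14), so Lemma 5 applies.

*The feedback.* By (5) and (13),
$$p_i=\nabla V_i\Big(C,\;z-C\sum_{j\ne i}p_j\Big). \tag{16}$$
Conversely, given a solution of (16), set $y=z-C\sum_jp_j$. Each $p_i$ is then a critical point of the concave function in (3). So $\Psi_i(C,y)$ is finite with gradient $p_i$, and $y$ is the minimizer in (10). The solution of (16) is therefore unique.

The vector $p_i$ vanishes outside the block at time $T_i$. Call that block $-v_i$. All future blocks of $z$ equal $x$, so (16) is the first equation in (11), and $-L^{\mathsf T}\nabla W_1=\sum_iv_i$.

For symmetric tasks, take $y=z_0$ in (10). Lemma 4(i) gives $W_1(C_0,z_0)\le\sum_iE_i$. ∎

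*Corollary 1.1 (Royen [10]).* Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$, and let $K_1,\dots,K_M$ be closed convex sets symmetric about the origin. Then $\nu(\bigcap_iK_i)\ge\prod_i\nu(K_i)$.

*Proof.* We may assume that each set has positive measure. Each then contains a neighborhood of the origin, so Assumption 1 holds for the tasks $x(1)\in K_i$. Lemma 1 and Theorem 1 give $E_*\le J(u)\le\sum_iE_i$. ∎

*Remark 1.* The bound (12) is sharp. If the symmetric tasks are independent events under $u=0$, then $E_*=\sum_iE_i$, and (11) is an optimal controller.

*Remark 2.* Symmetry can be weakened in Theorem 1. Suppose that, under $u=0$, the conditional mean of $X$ given task $i$ is the same point $y$ for all $i$. Lemma 4 gives $\Psi_i(C_0,y)=E_i-\frac12|y-z_0|^2_{C_0^{-1}}$, and (12) follows again. This is the feedback counterpart of the inequality in [12].

## IV. EXTENSION TO UNICYCLE-TYPE DYNAMICS

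The single integrator was needed only for (14). That inequality can fail for an underactuated system.

*Example 1 (Unicycle with planned steering).* Let the heading $\theta(t)$ of a unicycle be chosen before the run, and let the exploration noise act on its speed. The position obeys (1) with $A=0$ and $g=(\cos\theta,\sin\theta)^{\mathsf T}$. With a single deadline we have $L=g$, and a turning vehicle can have $C=I$ and $L=(1,0)^{\mathsf T}$ at some time. For $H_\pm=a_\pm a_\pm^{\mathsf T}$ with $a_\pm=(1,\pm2)^{\mathsf T}$, the left side of (14) is $2/3$ and the right side is $1/3$. Either task alone can correct a present error by moving sideways later, but the two need opposite corrections.

**Problem 1.** For a general system (1) and convex tasks that may span several instants, find a feedback built from single-task quantities that satisfies the conjunction. Its energy bound should have constants independent of the system and of the number of tasks.

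### A. Controller design

We let the tasks agree on a covariance $S$ as well as on a mean $y$. Fix $\lambda>1$, put $\beta=\lambda/(\lambda-1)$, and define
$$W_2(C,z)=\inf_{y,S}\Big\{D(y,S\,\|\,z,C)+\beta\sum_i\Psi_i(\lambda S,y)\Big\}. \tag{17}$$
The optimality condition for $S$ will take the place of (14). We first establish the convexity that makes the minimizer unique.

**Lemma 6.** Let $P$ be invertible and $\Theta$ symmetric. Then
$$s\mapsto\Psi_K\big(Pe^{2s\Theta}P^{\mathsf T},\,y+s\delta\big)$$
is convex on the interval where $y+s\delta\in\operatorname{int}K$.

*Proof.* We begin with a variance inequality, following [19]. Let $\mu$ be as in Lemma 3, and let the variance of a vector mean the sum of the variances of its entries. Applying the first inequality of that lemma to the entries of $\nabla h$ gives
$$\mathbb E(\mathcal Lh)^2\ge2\operatorname{Var}\nabla h+|\mathbb E\nabla h|^2 .$$
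For a polynomial $f$, integration by parts yields
$$\begin{aligned}\operatorname{Var}f-\mathbb E(f-\mathbb Ef+\mathcal Lh)^2&=2\,\mathbb E[\nabla f^{\mathsf T}\nabla h]-\mathbb E(\mathcal Lh)^2\\&\le\tfrac12\operatorname{Var}\nabla f+|\mathbb E\nabla f|^2 .\end{aligned}$$
The last step completes the square separately for the means and the centered parts. By the density statement in Lemma 3,
$$\operatorname{Var}f\le\tfrac12\operatorname{Var}\nabla f+|\mathbb E\nabla f|^2 . \tag{18}$$
This also holds for $\mathcal N(p,I)$ conditioned on $K$. To see it, replace $\mathbf 1_K$ by its convolution with a narrow Gaussian, which is smooth, positive and log-concave, and use dominated convergence.

By an affine change of coordinates and a shift of $s$, it suffices to check the second derivative at $s=0$ with $P=I$ and $y=0$. Let $p$ be the maximizer there, and let $\mu$ be $\mathcal N(p,I)$ conditioned on $K$. By Lemma 4, $\mu$ has mean zero.

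Keeping $p$ fixed in (7) gives a lower bound for our function that is exact at $s=0$. Up to an affine function of $s$, this bound is
$$\ell(s)=-\log\int_K\exp\Big(p^{\mathsf T}w-\tfrac12(w-s\delta)^{\mathsf T}e^{-2s\Theta}(w-s\delta)\Big)dw .$$
At $s=0$, the first two derivatives of the exponent are
$$f(w)=\delta^{\mathsf T}w+w^{\mathsf T}\Theta w\qquad\text{and}\qquad-|\delta|^2-4\delta^{\mathsf T}\Theta w-2|\Theta w|^2 .$$
Therefore
$$\ell''(0)=|\delta|^2+2\,\mathbb E_\mu|\Theta w|^2-\operatorname{Var}_\mu f .$$
Since $\nabla f=\delta+2\Theta w$, inequality (18) says exactly that $\ell''(0)\ge0$. A smooth function has second derivative at least that of a lower bound touching it, which completes the proof. ∎

Given a minimizer $(y,S)$ of (17), let $\zeta_i$ be the point for which $\mathcal N(\zeta_i,\lambda S)$ conditioned on $K_i$ has mean $y$. The control law is
$$u=-\beta\sum_iL(t)^{\mathsf T}\nabla V_i(\lambda S,\zeta_i). \tag{19}$$
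Apart from the gain $\beta$, each term is the elementary law (2), evaluated at a shifted prediction and with $\lambda S$ in place of $C$.

**Theorem 2.** Consider any system (1) and any closed convex tasks satisfying Assumption 1, and let $\lambda>1$. On a feasible slice, the objective in (17) has exactly one critical point, which is its minimizer. The feedback (19) gives a unique strong solution, satisfies all tasks almost surely, and has $J(u)\le W_2(C_0,z_0)<\infty$. If the tasks are symmetric, then
$$J(u)\le\frac1{\lambda-1}\sum_{i=1}^ME_i(\lambda). \tag{20}$$
In particular, for symmetric tasks the choice $\lambda=2$ gives $J(u)\le\sum_iE_i(2)$.

*Proof.* Property (a) of Lemma 5 follows as in Theorem 1, where the compactness argument covered $S$ as well as $y$. Lemma 4 shows that $W_2$ is infinite on infeasible slices.

*Regularity.* On a feasible slice, $D$ has compact sublevel sets in $\mathbb R^r\times\{S\succ0\}$. A minimizer therefore exists, and its $y$ is interior to $K_*$.

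Any two points of the domain are joined by a curve $(y+s\delta,\,Pe^{2s\Theta}P^{\mathsf T})$, and every tangent vector is the velocity of such a curve. Along it, $\log\det S$ is affine, and the second derivative of $D$ is
$$|\delta|^2_{C^{-1}}+2\operatorname{tr}\big(C^{-1}P\Theta^2e^{2s\Theta}P^{\mathsf T}\big).$$
This is positive unless the curve is constant. By Lemma 6, the whole objective also has positive second derivative. The minimizer is thus the only critical point, and the Hessian there is positive definite. The implicit function theorem gives (b).

Stationarity in $y$ gives $\nabla W_2=\beta\sum_i\nabla\Psi_i(\lambda S,y)$. By Lemma 4, the feedback $-L^{\mathsf T}\nabla W_2$ is (19).

*The matrix inequality.* Put $H_i=\nabla^2\Psi_i(\lambda S,y)$ at the minimizer. By (6), stationarity in $S$ reads
$$S^{-1}-C^{-1}=\sum_iQ_i,\qquad Q_i:=\beta\lambda\,\Pi_{\lambda S}(H_i)\succeq0 . \tag{21}$$
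In particular, $Q_i\prec S^{-1}$ for every $i$.

The matrices $S^{1/2}H_iS^{1/2}$ and $S^{1/2}Q_iS^{1/2}$ have a common eigenbasis. An eigenvalue $h\ge0$ of the first corresponds to the eigenvalue
$$q=\frac{\beta\lambda h}{1+\lambda h}<1$$
of the second. Since $\beta-1=1/(\lambda-1)$, this inequality implies $1+\lambda h<\lambda$, and so $q\ge\beta h$. Thus $Q_i\succeq\beta H_i$, and (21) gives
$$\beta\sum_iH_i\preceq S^{-1}-C^{-1}. \tag{22}$$

Now freeze $S$ at its optimal value and minimize only over $y$. The result is a smooth function of $z$ that touches $W_2(C,\cdot)$ from above at the current point. Its Hessian there is $\Pi_C(\beta\sum_iH_i)$. By (22) and the monotonicity of $\Pi_C$,
$$\nabla^2W_2\preceq\Pi_C(S^{-1}-C^{-1})=C^{-1}-C^{-1}SC^{-1}.$$
On the other hand, $C$ enters (17) only through $D$. The envelope theorem and (9) give
$$2\,\partial_CW_2+\nabla W_2\nabla W_2^{\mathsf T}=C^{-1}-C^{-1}SC^{-1}.$$
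Hence (8) holds for every matrix $L$, and Lemma 5 applies.

For symmetric tasks, take $(y,S)=(z_0,C_0)$ in (17). Lemma 4(i) gives $W_2(C_0,z_0)\le\beta\sum_iV_i(\lambda C_0,z_0)$, which is (20). ∎

*Remark 3.* If task $i$ involves only $d_i$ linear functions of $X$, comparing Gaussian densities gives $E_i(2)\le2E_i+d_i\log2$. Also, sampling an *always* task can only lower its minimum energy. The bound (20) therefore holds uniformly over all sampling grids when the $E_i(\lambda)$ are those of the continuous-time tubes.

The same controller can be compared with the true optimum, even for tasks that are asymmetric or redundant.

*Corollary 2.1.* Under Assumption 1, the feedback (19) with $\lambda=2$ satisfies
$$J(u)\le E_*+d\log\big(4\sqrt d+4\sqrt{2\log(2M)}\big)+2 .$$

*Proof.* Work on the first slice, of dimension $r\le d$. Let $y$ and $\Gamma$ be the mean and covariance of $\mathcal N(z_0,C_0)$ conditioned on $K_*$. A Gaussian maximizes entropy for given covariance, so $D(y,\Gamma\,\|\,z_0,C_0)\le E_*$.

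The conditioned law is log-concave. A log-concave real variable with mean zero and variance one has density at most $1$ and is nonnegative with probability at least $1/e$ [24]. Its support therefore reaches $1/e$. Applying this in every direction shows that $K_*$, and hence each $K_i$, contains the ellipsoid $|w-y|_{\Gamma^{-1}}\le1/e$.

Take $S=\Gamma/\kappa^2$ with $\kappa=4\sqrt r+4\sqrt{2\log(2M)}$. By (9), $D(y,S\,\|\,z_0,C_0)\le E_*+r\log\kappa$. Since $4>\sqrt2\,e$, Gaussian concentration shows that $\mathcal N(y,2S)$ gives the ellipsoid probability at least $1-1/(2M)$. Lemma 4(i) yields
$$2\sum_i\Psi_i(2S,y)\le-2M\log\Big(1-\frac1{2M}\Big)<2 .$$
Insert $(y,S)$ into (17) and apply Theorem 2. ∎

*Example 2 (Unicycle with planned steering, continued).* Impose the tasks $|a_i^{\mathsf T}(x(T_i)-x_{\rm nom}(T_i))|\le\varepsilon_i$ with $\varepsilon_i>0$, and put $\sigma_i^2=\int_0^{T_i}(a_i^{\mathsf T}g)^2dt$. Theorem 2 gives a speed feedback that meets all of them almost surely, with
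$$J(u)\le-2\sum_{i:\,\sigma_i>0}\log\operatorname{erf}\Big(\frac{\varepsilon_i}{2\sigma_i}\Big).$$
Each task supplies only the moments of a truncated scalar Gaussian. The heading may become perpendicular to any $a_i$ during the run, so no augmented task of the kind used in [1] is needed to keep $a_i^{\mathsf T}g$ away from zero.

## V. COMBINING CONTROLLERS BY WEIGHTS

One might hope to obtain (12) from a suitably weighted average of the unshifted elementary controllers. The following case study rules this out, even for weights that depend on the whole history.

### A. Case study

Consider the planar single integrator with $x(0)=0$ and the two symmetric tasks
$$|n_\pm^{\mathsf T}x(1)|\le\varepsilon,\qquad n_\pm=(\cos\vartheta,\pm\sin\vartheta)^{\mathsf T},\qquad0<\varepsilon\le1 .$$
Each holds with probability at least $\varepsilon/e$ when $u=0$. By Theorem 1, rule (11) satisfies both with
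$$J(u)\le2\log(1/\varepsilon)+2$$
for every angle $\vartheta$.

**Theorem 3.** For all $\bar\alpha,q>0$, there are $\vartheta,c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Suppose that
$$u=\alpha_+u_+(t,x)+\alpha_-u_-(t,x)$$
satisfies both tasks almost surely, where the weights are nonanticipating, nonnegative, and obey $\alpha_++\alpha_-\le\bar\alpha$. Then $J(u)\ge c\,\varepsilon^{-q}$.

*Proof.* Choose $\vartheta\in(0,\pi/6]$ so that, with $s=\sin\vartheta$,
$$\kappa:=3\bar\alpha s^2\le1/(q+1).$$
Write $\tau=1-t$. The elementary controllers are $u_\pm=n_\pm(m_\pm-n_\pm^{\mathsf T}x)/\tau$, where $m_\pm\in[-\varepsilon,\varepsilon]$ are means of truncated Gaussians.

Let $\chi(x)=x_2^2-x_1^2$. Using $\cos^2\vartheta\ge3s^2$, we get
$$\begin{aligned}\tau\,\nabla\chi^{\mathsf T}u_\pm&=-2s^2x_2^2+2x_1^2\cos^2\vartheta+2m_\pm(\pm sx_2-x_1\cos\vartheta)\\&\ge-3s^2x_2^2+x_1^2\cos^2\vartheta-2\varepsilon^2\\&\ge-3s^2Y,\end{aligned}$$
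where $Y=\chi(x)+2\varepsilon^2/(3s^2)$. Since $\chi$ is harmonic, the drift of $Y$ is at least $-\kappa Y^+/\tau$, with $Y^+=\max(Y,0)$.

The input grows at most linearly in $x$ on compact subintervals of $[0,1)$, so all moments are finite there. By Tanaka's formula, $\tau^{-\kappa}Y^+$ is a submartingale.

For $t\le1/2$, Gronwall's inequality gives $\|x(t)-B(t)\|_{L^2}=O(t)$, with a constant depending only on $\bar\alpha$. Hence
$$\mathbb E\,\chi(x(t))^+\ge t\,\mathbb E\,\chi(B(1))^+-O(t^{3/2}).$$
We can therefore fix $t_0,c_0>0$, independent of $\varepsilon$ and the weights, with $\mathbb E\,Y(t_0)^+\ge c_0$. For $t_0\le t<1$, it follows that
$$\mathbb E|x(t)|^2\ge c_0\tau^\kappa-\frac{2\varepsilon^2}{3s^2}.$$

Choose $t$ so that $\tau=\varepsilon^{1/\kappa}$. The two tasks together imply $|x(1)|\le\varepsilon/s$. For small $\varepsilon$,
$$\Big\|\int_t^1u\,dt'\Big\|_{L^2}\ge\|x(t)\|_{L^2}-\frac\varepsilon s-\sqrt{2\tau}\ge\tfrac12\sqrt{c_0\varepsilon}.$$
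The Cauchy–Schwarz inequality now gives
$$J(u)\ge\frac{c_0\varepsilon}{8\tau}=\frac{c_0}8\,\varepsilon^{1-1/\kappa}\ge\frac{c_0}8\,\varepsilon^{-q}.\qquad\blacksquare$$

In this example, every successful weighted average has energy at least exponential in $E_++E_-$. Neither controller notices the error along the nearly common direction of the two strips until it has become expensive to correct. The shifts in (11) expose this error early.

### B. Practical considerations

Neither rule integrates over an intersection of tasks. Rule (11) uses only evaluations of the elementary controllers and is equivalent to a strongly convex problem. For (19), the gradient of the objective needs only the mean and covariance of a Gaussian conditioned on one task at a time, and there are no spurious critical points.

The energy bounds also measure the quality of guided exploration. The ideal sampling law for path integral learning with hard tasks is Wiener measure conditioned on their conjunction. By Lemma 1, the guided law has relative entropy at most $J(u)-E_*$ with respect to it. Corollary 2.1 bounds this gap regardless of how rarely unguided exploration succeeds.

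Several limitations remain. We assume that (11) or (17) is solved exactly at each instant, and we give no running-time bound. Input bounds, noise outside the input channels, and nonconvex tasks such as avoiding a disc are not covered. The elementary controllers are the minimum-energy laws (2), so Theorem 3 concerns those laws and not the particular gains used in [1].

## VI. CONCLUSIONS

For linear systems with input noise and convex sampled-time tasks, elementary gradient controllers can be added with an almost sure guarantee, provided that each accounts for the effort planned by the others. For symmetric single-instant tasks of a single integrator, the combined energy is at most the sum of the elementary energies, which realizes the Gaussian correlation inequality by feedback. Sharing a covariance extends the bound to all linear time-varying systems and symmetric convex sampled-time tasks, at the price of evaluating the elementary energies at twice the noise variance. It remains open how far this price can be lowered, and whether a similar rule exists when the steering of a unicycle is also chosen by feedback.
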